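\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathsf{C}}
\newcommand{\BorelStoch}{\mathsf{BorelStoch}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cop}{\mathrm{copy}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\samp}{\mathsf{samp}}
\newcommand{\ase}[1]{=_{#1\text{-a.s.}}}
\newcommand{\asinf}[1]{\succeq_{#1\text{-a.s.}}}
\newcommand{\jt}[3]{\langle #1,\, #2 \rangle_{#3}}
\newcommand{\finer}{\trianglerighteq}

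\title{A Short Proof of the\\ Blackwell--Sherman--Stein Theorem\\ in Markov Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fritz, Gonda, Perrone and Rischel proved a Blackwell--Sherman--Stein Theorem for
a.s.-compatibly representable Markov categories with conditionals: given a prior,
one experiment is almost surely a garbling of another if and only if a dilation
takes the standard measure of the former to that of the latter.
We give a simpler proof of this theorem in its full generality, based on two
one-line identities about mixtures.
By the first, Bayesian inversion turns garblings into mean-preserving spreads in
the opposite direction, and conversely.
By the second, the map sending an outcome to its posterior, which is trivially a
spread, is also a garbling.
The two implications of the theorem are then proved together, with no use of
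standard experiments.
The versions for discrete hypothesis spaces and for prior-dependent garblings follow.
\end{abstract}

\tableofcontents

\section{Introduction}

There are two natural ways to say that one statistical experiment tells us more
than another. One concerns data: adding noise to the outcome of the first
experiment simulates the second. The other concerns beliefs: the posteriors
produced by the first are more spread out than those produced by the second.
The Blackwell--Sherman--Stein (BSS) Theorem states that the two agree.
For finitely many hypotheses it is classical~\cite{Bla51,Bla53}, and accounts of
the surrounding theory can be found in~\cite{LC96,Tor91}.

Markov categories~\cite{CJ19,Fri20} make it possible to express both notions
without measure theory. In this setting, Fritz, Gonda, Perrone and Rischel proved
a BSS Theorem for an arbitrary hypothesis object equipped with a
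prior~\cite[Theorem~5.13]{FGPR}. Our purpose is to give a simpler proof of their
result. The closest earlier work is the following.
\begin{itemize}
  \item \emph{The original proof.} It replaces each experiment by its standard
  experiment, identifies the Bayesian inverse of the
  latter~\cite[Lemma~5.11]{FGPR}, and shows that the original experiment can be
  recovered from it~\cite[Proposition~5.12]{FGPR}. Each implication then takes a
  further computation. We owe to that proof the idea of passing between garblings
  and dilations by Bayesian inversion. It is the only proof at this level of
  generality that we know of; Bohinen and Perrone~\cite[Theorem~2.40]{BP25} quote
  the theorem from there.
  \item \emph{Dagger categories.} In the presence of conditionals, Bayesian
  inversion is a dagger on the category of probability spaces and almost sure
  equivalence classes of morphisms~\cite{DDGS18,Fri20}, and deterministic
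  morphisms are dagger epimorphisms in it~\cite[Proposition~2.5]{EP23}.
  Our two identities are related to these facts, but we need neither the facts nor
  the quotient category.
  \item \emph{Decompositions of states.} What we call mixtures are the
  decompositions of Moss and Perrone~\cite[Definition~3.1]{MP22}.
  Standard measures are viewed as decompositions of the prior in~\cite{BP25}.
  \item \emph{Decision problems.} De Oliveira~\cite{dO18} has a short diagrammatic
  proof of a different equivalence of Blackwell's, the one between garbling and
  expected utility.
\end{itemize}

\paragraph*{Outline and results.}

Section~\ref{sec:markov} collects the definitions.
In Section~\ref{sec:dominance} we consider \emph{mixtures}, which consist of a
state on an index object and a morphism from that object to the hypothesis object.
Mixtures can be related by \emph{garblings} and by \emph{spreads}.
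Lemma~\ref{lem:reversal} says that a garbling in one direction exists exactly when
a spread in the other direction does, so that the two define a single preorder.

In Section~\ref{sec:comparison} we prove the theorem of~\cite{FGPR}, as
Theorem~\ref{thm:bss}.

\begin{theorem*}
Let $\cC$ be an a.s.-compatibly representable Markov category with conditionals,
and consider $m \colon I \to \Theta$, $f \colon \Theta \to X$ and
$g \colon \Theta \to Y$ in $\cC$. Then the following are equivalent:
\begin{enumerate}
  \item Some $c \colon X \to Y$ satisfies $c f \ase{m} g$.
  \item The standard measures satisfy $\hat f_m = t\, \hat g_m$ for some
  $\hat g_m$-dilation $t \colon P\Theta \to P\Theta$.
\end{enumerate}
\end{theorem*}

The argument is as follows. An experiment presents the prior as a mixture of
posteriors, indexed by the outcomes. Its standard measure does the same, with the
posteriors serving as their own indices. The map from outcomes to posteriors is
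\emph{both} a garbling and a spread from the first mixture to the second.
Since garblings and spreads witness opposite inequalities, the two mixtures are
equivalent. The two conditions of the theorem are therefore the same inequality.

The proof uses only the definitions. Remark~\ref{rem:comparison} compares it with
the original one step by step. We also deduce the discrete and the
prior-parametrized versions of the theorem
(Corollaries~\ref{cor:discrete} and~\ref{cor:priors}).

\section{Markov Categories}\label{sec:markov}

\subsection{Joint States and Bayesian Inverses}

The notions in this subsection are from~\cite{CJ19,Fri20}.
A \emph{Markov category} $\cC$ is a symmetric monoidal category with terminal unit
$I$, in which each object $X$ carries a commutative comonoid structure
$\cop_X \colon X \to X \otimes X$, $\del_X \colon X \to I$, compatibly with
$\otimes$. A \emph{state} is a morphism out of $I$. We write composition as
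juxtaposition and suppress unitors and associators.

All our string diagrams would have the same shape, so we use a symbol for it.
For $p \colon W \to X$, $u \colon X \to U$ and $v \colon X \to V$, put
\[
  \jt{u}{v}{p} \coloneqq (u \otimes v)\, \cop_X\, p \ \colon\ W \to U \otimes V .
\]
This draws a point from $p$ and feeds it to both $u$ and $v$.
Its marginals are $up$ and $vp$, swapping its outputs gives $\jt{v}{u}{p}$, and
\begin{equation}\label{eq:post}
  (h \otimes k)\, \jt{u}{v}{p} = \jt{hu}{kv}{p} .
\end{equation}

\begin{definition}\label{def:basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
  \item A morphism $a \colon X \to Z$ is \emph{deterministic} if
  $\cop_Z\, a = (a \otimes a)\, \cop_X$.
  \item Parallel morphisms $u, v$ are \emph{$p$-almost surely equal}, written
  $u \ase{p} v$, if $\jt{u}{\id}{p} = \jt{v}{\id}{p}$, or equivalently
  $\jt{\id}{u}{p} = \jt{\id}{v}{p}$.
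  \item A \emph{Bayesian inverse} of $k \colon X \to Y$ with respect to a state
  $p \colon I \to X$ is a morphism $k^\dagger \colon Y \to X$ with
  \begin{equation}\label{eq:bayes}
    \jt{\id}{k}{p} = \jt{k^\dagger}{\id}{kp} .
  \end{equation}
  \item $\cC$ \emph{has conditionals} if for every
  $\phi \colon W \to X \otimes Y$, with marginal $\phi_Y \colon W \to Y$, there is
  $h \colon W \otimes Y \to X$ with
  \begin{equation}\label{eq:conditional}
    \phi = (h \otimes \id_Y)\, \bigl(\id_W \otimes (\cop_Y\, \phi_Y)\bigr)\, \cop_W .
  \end{equation}
\end{enumerate}
\end{definition}

Identities and composites of deterministic morphisms are deterministic.
Conditionals provide Bayesian inverses, since \eqref{eq:bayes} is
\eqref{eq:conditional} for $W = I$ and $\phi = \jt{\id}{k}{p}$.

\subsection{Representable Markov Categories}

\begin{definition}[{\cite[Section~3]{FGPR}}]
A \emph{distribution object} for $X$ is an object $PX$ with a morphism
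$\samp \colon PX \to X$ such that every $u \colon A \to X$ factors as
$u = \samp\, u^\sharp$ for a unique deterministic $u^\sharp \colon A \to PX$.
We call $\cC$ \emph{representable} if all objects have distribution objects, and
\emph{a.s.-compatibly representable} if moreover
\begin{equation}\label{eq:compatible}
  u \ase{p} v \quad \iff \quad u^\sharp \ase{p} v^\sharp
\end{equation}
for all $u, v \colon A \to X$ and all $p \colon W \to A$.
\end{definition}

\begin{example}\label{ex:borel}
The category $\BorelStoch$ of standard Borel spaces and Markov kernels has
conditionals, and its deterministic morphisms are the measurable
maps~\cite[Examples~11.7 and~10.5]{Fri20}.
It is representable, with $PX$ the standard Borel space of probability measures on
$X$ and $u^\sharp(x) = u(\,\cdot\,|x)$.
Testing on a countable generating algebra shows that $u \ase{p} v$ holds exactly
when, for each $w \in W$, the measures $u(\,\cdot\,|x)$ and $v(\,\cdot\,|x)$
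coincide for $p(\,\cdot\,|w)$-almost all $x$. This gives~\eqref{eq:compatible}.
\end{example}

We need the hypotheses of~\cite[Theorem~5.13]{FGPR} only for states.

\begin{assumption}\label{ass}
The Markov category $\cC$ is representable, has Bayesian inverses with respect to
all states, and satisfies \eqref{eq:compatible} whenever $p$ is a state.
\end{assumption}

Every a.s.-compatibly representable Markov category with conditionals satisfies
this assumption, which is in force from now on.

\section{Second-Order Stochastic Dominance}\label{sec:dominance}

\subsection{Dilations}

Fix an object $\Theta$. The free algebra structure on $P\Theta$, which averages a
distribution over distributions, is
\[
  e \coloneqq (\samp_\Theta\, \samp_{P\Theta})^\sharp \ \colon\ PP\Theta \to P\Theta .
\]

\begin{definition}[{\cite[Section~4]{FGPR}}]
Let $\mu, \nu$ be states on $P\Theta$. A \emph{$\nu$-dilation} is a morphism
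$t \colon P\Theta \to P\Theta$ with $e\, t^\sharp \ase{\nu} \id$.
We write $\mu \sqsubseteq \nu$, and say that $\nu$ \emph{second-order dominates}
$\mu$, if $\mu = t\nu$ for some $\nu$-dilation $t$.
\end{definition}

The morphism $e\, t^\sharp$ is deterministic and satisfies
$\samp\, e\, t^\sharp = \samp\, \samp\, t^\sharp = \samp\, t$, so it equals
$(\samp\, t)^\sharp$. Likewise $\id = \samp^\sharp$.
Thus \eqref{eq:compatible} gives the following reformulation, which is also
in~\cite[Lemma~4.4]{FGPR}:
\begin{equation}\label{eq:dilation}
  t \text{ is a $\nu$-dilation} \quad \iff \quad \samp\, t \ase{\nu} \samp .
\end{equation}

\subsection{Garblings and Spreads of Mixtures}

The right-hand side of \eqref{eq:dilation} still makes sense if the two
occurrences of $\samp$ are replaced by arbitrary morphisms into $\Theta$.
This extra freedom is what shortens the proof.

\begin{definition}
A \emph{mixture} $(p,u)$ on $\Theta$ consists of a state $p \colon I \to X$ and a
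morphism $u \colon X \to \Theta$. Let $(q,v)$ be another one, with
$q \colon I \to Y$ and $v \colon Y \to \Theta$.
\begin{enumerate}[label=(\alph*)]
  \item A \emph{garbling} from $(p,u)$ to $(q,v)$ is a morphism
  $c \colon X \to Y$ with
  \[
    \jt{u}{c}{p} = \jt{v}{\id}{q} .
  \]
  \item A \emph{spread} from $(q,v)$ to $(p,u)$ is a morphism $d \colon Y \to X$ with
  \[
    dq = p \qquad \text{and} \qquad ud \ase{q} v .
  \]
\end{enumerate}
We write $(p,u) \finer (q,v)$ if there is a garbling from $(p,u)$ to $(q,v)$.
\end{definition}

By \eqref{eq:post}, a garbling is a morphism $c$ such that $\id_\Theta \otimes c$
takes the joint state $\jt{u}{\id}{p}$ to the joint state $\jt{v}{\id}{q}$.
Hence garblings compose, and $\finer$ is a preorder.

\begin{lemma}\label{lem:reversal}
We have $(p,u) \finer (q,v)$ if and only if there is a spread from $(q,v)$ to $(p,u)$.
\end{lemma}

\begin{proof}
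A garbling $c$ satisfies $cp = q$, as one sees by discarding $\Theta$, and a spread
$d$ satisfies $dq = p$. Given one of the two, define the other as its Bayesian
inverse, with respect to $p$ or $q$ respectively. In either case \eqref{eq:bayes}
reads $\jt{\id}{c}{p} = \jt{d}{\id}{q}$, up to a swap of the outputs, and the first
marginal of this equation is $p = dq$. Applying $u \otimes \id$ to it gives
\begin{equation}\label{eq:first}
  \jt{u}{c}{p} = \jt{ud}{\id}{q} .
\end{equation}
Now $c$ is a garbling exactly when the left-hand side equals $\jt{v}{\id}{q}$, and
$d$ is a spread exactly when the right-hand side does.
\end{proof}

\begin{example}
For finite sets, a garbling and a spread satisfy, respectively,
\[
  \sum_x u(\theta|x)\, c(y|x)\, p(x) = v(\theta|y)\, q(y),
  \qquad
  \sum_x u(\theta|x)\, d(x|y)\, q(y) = v(\theta|y)\, q(y).
\]
The lemma is the substitution $c(y|x)\, p(x) = d(x|y)\, q(y)$.
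\end{example}

\section{Comparison of Statistical Experiments}\label{sec:comparison}

\subsection{The Blackwell--Sherman--Stein Theorem}

Fix a prior $m \colon I \to \Theta$. An \emph{experiment} is a morphism
$f \colon \Theta \to X$, and $f^\dagger \colon X \to \Theta$ denotes a Bayesian
inverse of it with respect to $m$.

\begin{definition}[{\cite[Section~5]{FGPR}}]
The \emph{standard measure} of $f$ is the state
\[
  \hat f_m \coloneqq (f^\dagger)^\sharp f m \ \colon\ I \to P\Theta .
\]
For a second experiment $g \colon \Theta \to Y$, we write $f \asinf{m} g$ if
$c f \ase{m} g$ for some $c \colon X \to Y$.
\end{definition}

Any two choices of $f^\dagger$ are $fm$-almost surely equal by \eqref{eq:bayes},
so by \eqref{eq:compatible} they give the same standard measure.
The proof below does not rely on this.

\begin{theorem}[Blackwell--Sherman--Stein]\label{thm:bss}
Let $\cC$ be an a.s.-compatibly representable Markov category with conditionals,
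or more generally let it satisfy Assumption~\ref{ass}.
For all $m \colon I \to \Theta$, $f \colon \Theta \to X$ and
$g \colon \Theta \to Y$,
\[
  f \asinf{m} g \quad \iff \quad \hat f_m \sqsubseteq \hat g_m .
\]
\end{theorem}

\begin{proof}
The posterior map $a \coloneqq (f^\dagger)^\sharp$ satisfies $a f m = \hat f_m$ and
$\samp\, a = f^\dagger$, so it is a spread from $(fm, f^\dagger)$ to
$(\hat f_m, \samp)$. Being deterministic, it is also a garbling from
$(fm, f^\dagger)$ to $(\hat f_m, \samp)$:
\begin{equation}\label{eq:second}
  \jt{f^\dagger}{a}{fm} = \jt{\samp\, a}{a}{fm} = \jt{\samp}{\id}{\hat f_m} .
\end{equation}
By Lemma~\ref{lem:reversal}, these two mixtures are equivalent in the preorder
$\finer$. The same holds for $g$, and this gives the middle step in
\[
  f \asinf{m} g
  \iff (fm, f^\dagger) \finer (gm, g^\dagger)
  \iff (\hat f_m, \samp) \finer (\hat g_m, \samp)
  \iff \hat f_m \sqsubseteq \hat g_m .
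\]
The first step is the definition of $\finer$ by garblings, since
\eqref{eq:bayes} and \eqref{eq:post} give
$\jt{\id}{cf}{m} = \jt{f^\dagger}{c}{fm}$ and
$\jt{\id}{g}{m} = \jt{g^\dagger}{\id}{gm}$.
The last step is the description of $\finer$ by spreads in
Lemma~\ref{lem:reversal}, since by \eqref{eq:dilation} a spread from
$(\hat g_m, \samp)$ to $(\hat f_m, \samp)$ is precisely a $\hat g_m$-dilation
taking $\hat g_m$ to $\hat f_m$.
\end{proof}

By Example~\ref{ex:borel}, the theorem applies to arbitrary standard Borel spaces
$\Theta$, $X$ and $Y$. There, $f \asinf{m} g$ says that some kernel $c$ satisfies
$c f_\theta = g_\theta$ for $m$-almost all $\theta$.
The theorem also contains~\cite[Corollary~5.15]{FGPR}:

\begin{corollary}\label{cor:discrete}
In the situation of Theorem~\ref{thm:bss}, suppose that $m$-almost surely equal
morphisms out of $\Theta$ are equal, as happens for a prior of full support on a
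countable set. Then $g = cf$ for some $c \colon X \to Y$ if and only if
$\hat f_m \sqsubseteq \hat g_m$. \qed
\end{corollary}

\begin{remark}\label{rem:comparison}
Put $b \coloneqq (g^\dagger)^\sharp$. Our proof turns a dilation $t$ into the
garbling $b^\dagger\, t^\dagger a$, and a garbling $c$ into the dilation
$(b\, c\, a^\dagger)^\dagger$, where $a$, $b$, $t$ and $b\,c\,a^\dagger$ are
inverted with respect to $fm$, $gm$, $\hat g_m$ and $\hat f_m$.
The proof in~\cite{FGPR} leads to the same witnesses; the saving is in showing that
they work.

In~\cite{FGPR}, garblings act on experiments, whereas dilations act on states of
$P\Theta$. The two are connected through the standard experiment $af$, whose
Bayesian inverse is found in Lemma~5.11 there. Three further computations follow:
the recovery of $f$ from $af$ in Proposition~5.12, the forward implication, and
the converse. Each of them goes back to the prior by way of Lemma~5.11.

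Once spreads between arbitrary mixtures are allowed, all three computations are
replaced by the single equation~\eqref{eq:first}, in which neither a prior nor an
experiment occurs. In particular, the recovery of $f$ is just
Lemma~\ref{lem:reversal} applied to the defining equation $\samp\, a = f^\dagger$.
What remains of Lemma~5.11 is equation~\eqref{eq:second}.
\end{remark}

\subsection{Letting the Prior Vary}

As in~\cite[Section~5.4]{FGPR}, a version that treats all priors at once is
obtained by changing the category.
For an object $W$, the \emph{parametric Markov category} $\cC_W$ has the objects of
$\cC$, and its morphisms $A \to X$ are the morphisms $W \otimes A \to X$ of $\cC$.
Composites and tensor products supply a copy of $W$ to each factor, while
identities and structure morphisms discard it.

\begin{lemma}\label{lem:parametric}
If $\cC$ is a.s.-compatibly representable and has conditionals, then every $\cC_W$
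satisfies Assumption~\ref{ass}.
\end{lemma}

\begin{proof}
A state of $\cC_W$ on $X \otimes Y$ is a morphism $\phi \colon W \to X \otimes Y$,
and \eqref{eq:conditional} says that $\phi = \jt{h}{\id}{\phi_Y}$ in $\cC_W$.
Taking $\phi = \jt{\id}{k}{p}$, formed in $\cC_W$, gives Bayesian inverses.

For $a \colon W \otimes A \to X$, the equation expressing determinism is
$\cop_X\, a = (a \otimes a)\, \cop_{W \otimes A}$ in both categories.
Hence $PX$ with $\del_W \otimes \samp$ is a distribution object in $\cC_W$, and the
operation $u \mapsto u^\sharp$ is that of $\cC$.

Finally, let $p \colon W \to A$ and $u, v \colon W \otimes A \to X$. In $\cC$, put
$\tilde p \coloneqq (\id_W \otimes p)\, \cop_W$ and
$\pi \coloneqq \del_W \otimes \id_A$.
Then $u \ase{p} v$ in $\cC_W$ means that
$\jt{u}{\pi}{\tilde p} = \jt{v}{\pi}{\tilde p}$ in $\cC$.
This is equivalent to $\jt{u}{\id}{\tilde p} = \jt{v}{\id}{\tilde p}$: in one
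direction keep a copy of the input $W$ as an additional output, and in the other
discard that output. So \eqref{eq:compatible} for $p$ in $\cC_W$ is
\eqref{eq:compatible} for $\tilde p$ in $\cC$.
\end{proof}

For $W = P\Theta$, the morphism $\samp \colon P\Theta \to \Theta$ is a state $s$ of
$\cC_{P\Theta}$, which draws a hypothesis from whichever prior is given as the
parameter. Theorem~\ref{thm:bss} for this state is~\cite[Corollary~5.20]{FGPR}:

\begin{corollary}\label{cor:priors}
Let $\cC$ be an a.s.-compatibly representable Markov category with conditionals.
Regard $f \colon \Theta \to X$ and $g \colon \Theta \to Y$ in $\cC$ as morphisms of
$\cC_{P\Theta}$ that discard the parameter. Then the following are equivalent:
\begin{enumerate}
  \item Some $c \colon P\Theta \otimes X \to Y$ satisfies $cf \ase{s} g$ in
  $\cC_{P\Theta}$.
  \item Some $t \colon P\Theta \otimes P\Theta \to P\Theta$ is a
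  $\hat g_s$-dilation with $\hat f_s = t\, \hat g_s$ in $\cC_{P\Theta}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:bss} in $\cC_{P\Theta}$, which
Lemma~\ref{lem:parametric} allows.
\end{proof}

An equation in $\BorelStoch_{P\Theta}$ holds if and only if it holds at every
value $m$ of the parameter. For standard Borel spaces, the first condition thus
asks for a measurable family of kernels $(c_m)_{m \in P\Theta}$ such that, for
every $m$, we have $c_m f_\theta = g_\theta$ for $m$-almost all $\theta$.
The second asks for a measurable family of $\hat g_m$-dilations
$(t_m)_{m \in P\Theta}$ with $\hat f_m = t_m\, \hat g_m$ for every $m$.

\begin{thebibliography}{99}

\bibitem{Bla51}
David Blackwell.
Comparison of experiments.
In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics
and Probability}, pages 93--102. University of California Press, 1951.

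\bibitem{Bla53}
David Blackwell.
Equivalent comparisons of experiments.
\emph{Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem{BP25}
Mika Bohinen and Paolo Perrone.
Categorical algebra of conditional probability, 2025.
arXiv:2502.14941.

\bibitem{CJ19}
Kenta Cho and Bart Jacobs.
Disintegration and Bayesian inversion via string diagrams.
\emph{Math. Structures Comput. Sci.}, 29:938--971, 2019.
arXiv:1709.00322.

\bibitem{DDGS18}
Fredrik Dahlqvist, Vincent Danos, Ilias Garnier, and Alexandra Silva.
Borel kernels and their approximation, categorically, 2018.
arXiv:1803.02651.

\bibitem{dO18}
Henrique de Oliveira.
Blackwell's informativeness theorem using diagrams.
\emph{Games Econom. Behav.}, 109:126--131, 2018.

\bibitem{EP23}
No\'e Ensarguet and Paolo Perrone.
Categorical probability spaces, ergodic decompositions, and transitions to
equilibrium, 2023.
arXiv:2310.04267.

\bibitem{Fri20}
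Tobias Fritz.
A synthetic approach to Markov kernels, conditional independence and theorems on
sufficient statistics.
\emph{Adv. Math.}, 370:107239, 2020.
arXiv:1908.07021.

\bibitem{FGPR}
Tobias Fritz, Tom\'a\v{s} Gonda, Paolo Perrone, and Eigil Fjeldgren Rischel.
Representable Markov categories and comparison of statistical experiments in
categorical probability.
\emph{Theoret. Comput. Sci.}, 961:113896, 2023.
arXiv:2010.07416; numbering follows the arXiv version of May 2023.

\bibitem{LC96}
Lucien Le Cam.
Comparison of experiments---a short review.
In \emph{Statistics, Probability and Game Theory}, volume 30 of
\emph{IMS Lecture Notes Monogr. Ser.}, pages 127--138, 1996.

\bibitem{MP22}
Sean Moss and Paolo Perrone.
A category-theoretic proof of the ergodic decomposition theorem, 2022.
arXiv:2207.07353.

\bibitem{Tor91}
Erik Torgersen.
\emph{Comparison of Statistical Experiments}.
Cambridge University Press, 1991.

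\end{thebibliography}

\end{document}
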